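\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prp}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{exm}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\def\ph{{\widehat p}}
\def\Nc{{\mathcal N}}
\def\Dc{{\mathcal D}}
\def\be{\beta}
\def\la{\lambda}
\def\si{\sigma}
\def\Ga{\Gamma}
\def\La{\Lambda}
\def\Th{\Theta}
\def\Si{\Sigma}
\def\Om{\Omega}
\def\Er{{\rm E}}
\def\dd{\,{\rm d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Exact Conditions for Minimaxity of Hierarchical Bayes Predictive
Densities for a Matrix-variate Normal Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study prediction under the Kullback-Leibler loss in a normal model with an
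$r\times q$ mean matrix. For the hierarchical prior with a matrix-variate beta
second stage of parameters $(a,b)$, Tsukuma and Kubokawa (2017) proved minimaxity
under a variance-dependent bound on $a+b$. We show that, for every $b\ge2$, the
predictive density is minimax if and only if $a\le q-3r-1$. When the prior scale
equals the sampling variance, this criterion holds for every design matrix of the
future observation. Hence, if $q\ge3r+2$, a single proper prior is minimax for all
future designs. We also determine which of these predictive densities are
admissible. In the original model, a reweighted second stage gives proper Bayes
minimax predictive densities for $q\ge2r+3$.

\par\vspace{4mm}\noindent
{\it AMS 2020 subject classifications:} Primary 62C20, 62C15; secondary 62C10.

\par\vspace{2mm}\noindent
{\it Key words and phrases:} Admissibility, hierarchical prior, Kullback-Leibler
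loss, matrix-variate beta distribution, minimaxity, multivariate regression,
trace inequality.
\end{abstract}

\section{Introduction}\label{sec:intro}

Shrinkage priors improve the prediction of a normal observation much as they
improve the estimation of its mean. For a mean vector, this was established by
Komaki (2001), George et al.\ (2006) and Brown et al.\ (2008). Proper priors that
give minimax predictive densities are of particular interest, because those
densities are also admissible. The present paper determines when a standard
hierarchy for matricial shrinkage has this property.

\medskip
Let $\Nc_{r\times q}(\Th,V\otimes I_q)$ be the law of an $r\times q$ matrix with
mean $\Th$ and independent normal columns of covariance $V$, and write its density
as $\phi(Z-\Th;V)$. We use $\Vert\cdot\Vert$ for the Frobenius norm, $|\cdot|$ for
the determinant of a matrix and $\preceq$ for the L\"owner order. Let $q\ge r$ and
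consider independent matrices
$$
X\sim\Nc_{r\times q}(\Th,v_xI_r\otimes I_q),\qquad
Y\sim\Nc_{s\times q}(A\Th,v_yI_s\otimes I_q),
$$
where $v_x,v_y>0$ and the $s\times r$ matrix $A\ne0$ are known. This is the
canonical form of multivariate regression with known error covariance, and $A$
represents the future design. The model of Tsukuma and Kubokawa (2017) is the case
$A=I_r$. A predictive density $\ph(Y\mid X)$ has the Kullback-Leibler (KL) risk
$$
R(\Th,\ph)=\Er_\Th\Big[\log\frac{p(Y\mid\Th)}{\ph(Y\mid X)}\Big].
$$

For a prior $\pi$, put $m_\pi(Z;V)=\int\phi(Z-\Th;V)\,\pi({\rm d}\Th)$. Define
$$
V_w=(I_r/v_x+A^\top A/v_y)^{-1},\qquad W=V_w(X/v_x+A^\top Y/v_y),
$$
so that $W\sim\Nc_{r\times q}(\Th,V_w\otimes I_q)$. As a function of $\Th$, the
joint density of $(X,Y)$ is proportional to $\phi(W-\Th;V_w)$. The Bayesian
predictive density is therefore
\begin{equation}\label{eqn:BPD}
\ph_\pi(Y\mid X)=\frac{m_\pi(W;V_w)}{m_\pi(X;v_xI_r)}\,\ph_U(Y\mid X),
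\end{equation}
where $\ph_U$ corresponds to the uniform prior and has a constant risk $R_U$. By
(\ref{eqn:BPD}), the prior $\Nc_{r\times q}(0,\tau I_r\otimes I_q)$ has Bayes risk
$R_U-(q/2)\log\{(v_x+\tau)^r/|V_w+\tau I_r|\}$, which tends to $R_U$ as
$\tau\to\infty$. Thus $\ph$ is minimax exactly when $R(\Th,\ph)\le R_U$ for all
$\Th$.

\medskip
Extending the priors of Strawderman (1971) and Faith (1978), Tsukuma and Kubokawa
(2017) considered
\begin{equation}\label{eqn:prior}
\begin{split}
&\Th\mid\Om\sim\Nc_{r\times q}(0,v_0(\Om^{-1}-I_r)\otimes I_q),\qquad v_0\ge v_x,\\
&\pi_{GB}(\Om)\propto|\Om|^{a/2-1}|I_r-\Om|^{b/2-1},\qquad 0\prec\Om\prec I_r.
\end{split}
\end{equation}
The marginal density is finite if and only if $a>-q$ and $b>0$, and the prior is
proper if and only if $a>0$ and $b>0$. Denote the resulting predictive density by
$\ph_{GB}$. For $A=I_r$ and $q>r+1$, their Proposition 3.1 shows that $\ph_{GB}$ is
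minimax if
\begin{equation}\label{eqn:TK}
a>2-q,\qquad b>2,\qquad a+b\le\frac{q-r-1}{2-v_w/v_0}-2r+2,
\end{equation}
where $v_w=(1/v_x+1/v_y)^{-1}$. Their Corollary 3.2 gives proper priors that work
for all values of the variances when $q\ge5r+2$.

\medskip
Our main result replaces (\ref{eqn:TK}), for every $b\ge2$, by the necessary and
sufficient condition
\begin{equation}\label{eqn:sharp}
a\le q-3r-1.
\end{equation}
For instance, when $r=2$, $q=15$ and $v_x=v_y=v_0=1$, (\ref{eqn:TK}) is the triangle
$a>-13$, $b>2$, $a+b\le6$, whereas minimaxity holds on the whole strip
$-15<a\le8$, $b\ge2$. Moreover, if $v_0=v_x$, then (\ref{eqn:sharp}) is the exact
condition for every $A$. A proper minimax prior can thus be fixed before the
future design is known.

\medskip
Several other results are related. For $r=1$, sufficiency of (\ref{eqn:sharp}) is
essentially contained in Fourdrinier et al.\ (1998) and George et al.\ (2006). When
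$A=I_r$ and $qr\ge5$, vectorization turns their results into proper minimax priors
for a mean matrix, but those priors shrink by a scalar factor only. Tsukuma (2008)
obtained admissible minimax point estimators from a matrix version of Strawderman's
prior. For a general design, Kobayashi and Komaki (2008), George and Xu (2008) and
Matsuda and Komaki (2015) improve on $\ph_U$ with priors rescaled according to the
future covariance. Matsuda and Strawderman (2022) introduced matrix superharmonic
priors, which are improper, for estimation under the matrix quadratic loss, and
raised the question of their role in prediction.

\medskip
Section \ref{sec:prelim} gives a risk identity, two integration-by-parts formulae
and the trace inequality on which the main proof rests. Section \ref{sec:main}
establishes (\ref{eqn:sharp}) and then settles admissibility. Section
\ref{sec:other} treats a wider class of second-stage priors.

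\section{Preliminaries}\label{sec:prelim}

\subsection{The Kullback-Leibler risk for a general design}

We call a prior hierarchical if $\Th\mid\Si\sim\Nc_{r\times q}(0,\Si\otimes I_q)$
and $\Si\succ0$ has a possibly improper density $\xi$ with
\begin{equation}\label{eqn:finite}
\int|I_r+\Si|^{-q/2}\xi(\Si)\dd\Si<\infty.
\end{equation}
Let $\nabla=(\partial/\partial z_{ij})$. For $m=m_\pi(Z;V)$, define the $r\times r$
matrix
$$
T=T_\pi(Z;V)=2\frac{\nabla\nabla^\top m}{m}-\frac{(\nabla m)(\nabla m)^\top}{m^2}.
$$
For a hierarchical prior, the symbol $\Er$ without a subscript denotes expectation
under the posterior density of $\Si$,
\begin{equation}\label{eqn:post}
f(\Si)\propto\xi(\Si)|\La|^{q/2}e^{-\tr(\La S)/2},\qquad
\La=(V+\Si)^{-1},\quad S=ZZ^\top.
\end{equation}
With $M=\Er[\La]$, differentiation gives $\nabla m/m=-MZ$ and
\begin{equation}\label{eqn:T}
T=2\Er[\La S\La]-2qM-MSM.
\end{equation}
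Finally, let $Q=v_xI_r-V_w$, which is positive semidefinite and nonzero. For
$0\le t\le1$, put $V_t=v_xI_r-tQ$ and let
$Z_t\sim\Nc_{r\times q}(\Th,V_t\otimes I_q)$.

\medskip
The next lemma is a version of the identities in George et al.\ (2006), George and
Xu (2008), Kobayashi and Komaki (2008) and Brown et al.\ (2008).

\begin{lem}\label{lem:risk}
If $\pi$ is hierarchical or finitely supported, then
\begin{equation}\label{eqn:risk}
R(\Th,\ph_\pi)-R_U=\frac12\int_0^1\Er_\Th[\tr\{QT_\pi(Z_t;V_t)\}]\dd t.
\end{equation}
For every finitely supported probability measure $\rho$,
\begin{equation}\label{eqn:regret}
\int\{R(\Th,\ph_\pi)-R(\Th,\ph_\rho)\}\,\rho({\rm d}\Th)
=2\int_0^1\!\!\int\Big\Vert Q^{1/2}\nabla\sqrt{m_\rho/m_\pi}\Big\Vert^2
m_\pi\dd Z\dd t,
\end{equation}
where the marginal densities are evaluated at $(Z;V_t)$.
\end{lem}

\begin{proof}
Let $\Delta_Q=\tr(Q\nabla\nabla^\top)$. Both $\phi(Z-\Th;V_t)$ and $m=m_\pi(Z;V_t)$
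solve $\partial_tu=-\Delta_Qu/2$. The function $\log m$ and its first two
derivatives in $Z$ grow at most polynomially, uniformly in $t$. In the hierarchical
case this follows from $\La\preceq V_w^{-1}$. We may therefore differentiate under
the integral and integrate by parts to get
$$
\frac{\rm d}{{\rm d}t}\Er_\Th[\log m_\pi(Z_t;V_t)]
=-\frac12\Er_\Th\Big[\frac{\Delta_Qm}{m}+\Delta_Q\log m\Big]
=-\frac12\Er_\Th[\tr(QT_\pi)].
$$
Together with (\ref{eqn:BPD}), this proves (\ref{eqn:risk}). Next, put
$\gamma_\pi=Q^{1/2}\nabla\log m_\pi$. Since
$\tr(QT_\pi)=2\Delta_Q\log m_\pi+\Vert\gamma_\pi\Vert^2$, integration by parts gives
$$
\int\tr(QT_\pi)m_\rho\dd Z
=\int\{\Vert\gamma_\pi-\gamma_\rho\Vert^2-\Vert\gamma_\rho\Vert^2\}m_\rho\dd Z.
$$
Subtracting the same identity for $\pi=\rho$ and using (\ref{eqn:risk}) yields
(\ref{eqn:regret}).
\end{proof}

\subsection{Integration by parts for hierarchical priors}

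Throughout, $k=q-r-1$. Let $\Dc_\Si$ be the gradient on symmetric matrices, with
entries $2^{-1}(1+\delta_{ij})\partial/\partial\si_{ij}$. Tsukuma and Kubokawa
(2017) used the divergence theorem to obtain trace identities for scalar $V$. We
need matrix identities for general $V$.

\begin{lem}\label{lem:parts}
Suppose that $\xi(\Si)=|\Si|^{\be/2}u(\Si)$ satisfies $(\ref{eqn:finite})$, where
$\be>0$ and $u$ is positive and locally Lipschitz on $\{\Si\succeq0\}$. Suppose also
that $\Dc_\Si\log u$ and $\Si\,\Dc_\Si\log u$ are essentially bounded. Put
$F=-2\Dc_\Si\log\xi$. Then, for every $V\succ0$, $\Er[\Si^{-1}]$ is finite and
\begin{align}
\Er[\La S\La]-qM&=\Er[F],\label{eqn:I1}\\
SM&=kI_r+\Er[(V+\Si)F].\label{eqn:I2}
\end{align}
\end{lem}

\begin{proof}
Let $\Xi=2\Dc_\Si\log f=\La S\La-q\La-F$. This is $\be\Si^{-1}$ plus a bounded
matrix, so the derivative of $f$ in the direction $I_r$ is at least
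$(\be\tr\Si^{-1}-K_0)f/2$ for a constant $K_0$. On almost every line in this
direction, $f$ vanishes at the boundary of the cone and has lower limit zero at
infinity. Integration along these lines gives $\be\Er[\tr\Si^{-1}]\le K_0$. Hence
$\Xi$ and $(V+\Si)\Xi$ have finite expectations.

Extend $f$ by zero to all symmetric matrices. The extension is continuous,
absolutely continuous on almost all lines, and has an integrable gradient. Let
$U(\Si)$ be either a constant symmetric matrix or $N(V+\Si)+(V+\Si)N^\top$ for a
constant matrix $N$. Then $\int{\rm div}(fU)\dd\Si=0$. Indeed, $U$ grows at most
linearly, so a smooth cutoff at radius $\tau$ produces an error of order
$\int_{\Vert\Si\Vert\ge\tau}f\dd\Si$, which tends to zero. Thus
$\Er[{\rm div}\,U+\tr(U\Xi)/2]=0$.

Constant fields give $\Er[\Xi]=0$, which is (\ref{eqn:I1}). The second field has
divergence $(r+1)\tr N$. As $N$ is arbitrary, $\Er[(V+\Si)\Xi]=-(r+1)I_r$, which is
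(\ref{eqn:I2}).
\end{proof}

\subsection{A trace inequality}

The matrices arising from (\ref{eqn:I2}) need not commute. The next lemma deals
with this by observing that the identity forces two commutators to be equal.

\begin{lem}\label{lem:trace}
Let $S,B,C,P,V$ be positive semidefinite $r\times r$ matrices such that
$$
V\preceq I_r,\qquad B\preceq8I_r,\qquad P\preceq(I_r+C)^{-1},\qquad S+VB+CP=2I_r.
$$
Then $\tr\{C(S+2B-2P)\}\ge0$.
\end{lem}

\begin{proof}
We may take $C=\diag(c_1,\ldots,c_r)$ with $c_1\le\cdots\le c_r$. Put
$d_i=\min(c_i,4)$, $D=\diag(d_1,\ldots,d_r)$, $H=2I_r-V$ and
$$
g_i=2d_i-\frac{(d_i+2)c_i}{1+c_i},\qquad g=\sum_{i=1}^rg_i.
$$
If $c_i\le4$ then $g_i=c_i^2/(1+c_i)$, and if $c_i>4$ then $g_i>2$. In both cases
$d_i^2\le8g_i$, so $\Vert D\Vert^2\le8g$. From $C\succeq D$, $S+2B=2I_r-CP+HB$ and
$p_{ii}\le1/(1+c_i)$, we get
\begin{equation}\label{eqn:tr1}
\tr\{C(S+2B-2P)\}\ge\tr\{D(S+2B)\}-2\tr(CP)\ge g+\tr(DHB).
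\end{equation}

Since $VB+CP$ is symmetric, we can define the skew-symmetric matrix
$$
J=CP-PC=BV-VB=HB-BH.
$$
If $c_i\le4$, the first expression and $P^2\preceq P$ give
$$
\sum_{j<i}J_{ij}^2=\sum_{j<i}(c_i-c_j)^2p_{ij}^2\le c_i^2p_{ii}\le g_i.
$$
By the second expression, $J$ is the commutator of $B-4I_r$ and $V-I_r/2$, so its
operator norm is at most $4$. If $c_i>4$, it follows that
$\sum_{j<i}J_{ij}^2\le16\le8g_i$. Altogether $\Vert J\Vert^2\le16g$.

Let $J_*=(HB+BH)/2-H^{1/2}BH^{1/2}$. In an orthonormal eigenbasis of $H$, with
eigenvalues $h_i\in[1,2]$, the entries of $J_*$ are
$$
\frac12(\sqrt{h_i}-\sqrt{h_j})^2B_{ij}
=\frac12\,\frac{\sqrt{h_i}-\sqrt{h_j}}{\sqrt{h_i}+\sqrt{h_j}}\,J_{ij}.
$$
Hence $\Vert J_*\Vert\le(3-2\sqrt2)\Vert J\Vert/2$. Because
$\tr(DH^{1/2}BH^{1/2})\ge0$,
$$
\tr(DHB)\ge-\Vert D\Vert\,\Vert J_*\Vert\ge-(12\sqrt2-16)g.
$$
As $12\sqrt2<17$, the right-hand side of (\ref{eqn:tr1}) is nonnegative.
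\end{proof}

\section{Exact conditions for minimaxity and admissibility}\label{sec:main}

\subsection{Minimax predictive densities from the beta hierarchy}

In this section the prior is (\ref{eqn:prior}) with $a>-q$ and $b>0$. Write
$$
\be=b-2,\qquad c=a+b+2r-2,\qquad n=q+a+r-1=k+c-\be.
$$
Then $n>r-1$, and (\ref{eqn:sharp}) is equivalent to $n\le2k$. The matrix
$\Si=v_0(\Om^{-1}-I_r)$ has density
\begin{equation}\label{eqn:xi}
\xi(\Si)\propto|\Si|^{\be/2}|v_0I_r+\Si|^{-c/2}.
\end{equation}
Let $0\prec V\preceq v_0I_r$ and $C=v_0I_r-V$. Changing variables from $\Si$ to
$\La$, with Jacobian $|\La|^{-r-1}$, shows that $m_\pi(Z;V)$ is a constant multiple of
\begin{equation}\label{eqn:m}
\int_{0\prec\La\prec V^{-1}}|\La|^{(n-r-1)/2}|I_r-V\La|^{\be/2}
|I_r+C\La|^{-c/2}e^{-\tr(\La S)/2}\dd\La.
\end{equation}

\begin{thm}\label{thm:main}
Let $a>-q$ and $b\ge2$, and suppose that one of the following holds:
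\begin{enumerate}
\item[{\rm(i)}] $A^\top A$ is a multiple of $I_r$ and $v_0\ge v_x$;
\item[{\rm(ii)}] $A\ne0$ is arbitrary and $v_0=v_x$.
\end{enumerate}
Then $\ph_{GB}$ is minimax under the KL loss if and only if $a\le q-3r-1$.
\end{thm}

A unique proper Bayes rule with finite Bayes risk is admissible, which gives the
following consequence.

\begin{cor}\label{cor:proper}
Under {\rm(i)} or {\rm(ii)}, the family $(\ref{eqn:prior})$ with $b\ge2$ contains a
proper prior with a minimax predictive density if and only if $q\ge3r+2$. In that
case, each prior with $v_0=v_x$, $b\ge2$ and $0<a\le q-3r-1$ gives an admissible and
minimax predictive density for all $A$ and all $v_y$.
\end{cor}

For example, the uniform distribution on $\{0\prec\Om\prec I_r\}$ has this property
exactly when $q\ge3r+3$. Theorem \ref{thm:main} follows from two propositions, one
for each direction.

\begin{prp}\label{prp:suff}
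Let $b\ge2$ and $-q<a\le q-3r-1$. For all $Z$ and all $0\prec V\preceq v_0I_r$,
$$
\tr\{(v_0I_r-V)\,T_\pi(Z;V)\}\le0.
$$
\end{prp}

\begin{proof}
By (\ref{eqn:T}) and dominated convergence, $T$ is continuous as $b\downarrow2$. We
may therefore assume $\be>0$. Lemma \ref{lem:parts} applies with
$F=c(v_0I_r+\Si)^{-1}-\be\Si^{-1}$. Put $P=\Er[(v_0I_r+\Si)^{-1}]$ and
$P_1=\Er[\Si^{-1}]$. From (\ref{eqn:T}), (\ref{eqn:I1}) and (\ref{eqn:I2}),
\begin{equation}\label{eqn:key}
T=2cP-2\be P_1-MSM,\qquad SM+\be VP_1+cCP=nI_r.
\end{equation}
If $c\le\be$, then $cP\preceq\be P\preceq\be P_1$, so $T\preceq0$ and the claim holds.

Assume from now on that $c>\be$. Then $k<n\le2k$, so the integer $k$ is positive and
$n>\max(1,r-1)$. With $\nu=n+2\be$, we obtain
\begin{equation}\label{eqn:const}
r+1\le3n,\qquad 0<2c=2(n-k)+2\be\le\nu.
\end{equation}

We next bound $P$ and $P_1$ in terms of $M$. For every vector $x$,
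$$
x^\top(\La^{-1}+C)^{-1}x=\min_y\{(x-Cy)^\top\La(x-Cy)+y^\top Cy\}.
$$
This is concave in $\La$, a property of the parallel sum due to Anderson and Duffin
(1969). Since $v_0I_r+\Si=\La^{-1}+C$, Jensen's inequality gives
\begin{equation}\label{eqn:P}
P\preceq(M^{-1}+C)^{-1}\preceq M.
\end{equation}
The Neumann series gives $\Si^{-1}=(\La^{-1}-V)^{-1}\succeq\La+\La V\La$, and we
have $\Er[\La V\La]\succeq MVM$. Also, (\ref{eqn:I1}) shows that
$cP-\be P_1\succeq-qM$. Therefore
\begin{equation}\label{eqn:P1}
\be(M+MVM)\preceq\be P_1\preceq(c+q)M.
\end{equation}

Multiply $S,V,C$ on both sides by $M^{1/2}$ to obtain
$\widetilde S,\widetilde V,\widetilde C$, and multiply $P,P_1$ on both sides by
$M^{-1/2}$ to obtain $\widetilde P,\widetilde P_1$. Define
$$
B=\be(\widetilde P_1-I_r-\widetilde V),\qquad
S_*=\widetilde S+\be(2I_r+\widetilde V+\widetilde V^2).
$$
Since $M\preceq V^{-1}$, we have $\widetilde V\preceq I_r$. By (\ref{eqn:P}),
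$\widetilde P\preceq(I_r+\widetilde C)^{-1}$. By (\ref{eqn:P1}) and (\ref{eqn:const}),
$$
0\preceq B\preceq(c+q-\be)I_r=(n+r+1)I_r\preceq4\nu I_r.
$$
Multiplying the second identity in (\ref{eqn:key}) by $M^{1/2}$ on the left and by
$M^{-1/2}$ on the right gives
$$
S_*+\widetilde VB+c\,\widetilde C\widetilde P=\nu I_r.
$$
Thus the five matrices $2S_*/\nu$, $2B/\nu$, $\widetilde C$, $2c\widetilde P/\nu$ and
$\widetilde V$ satisfy the assumptions of Lemma \ref{lem:trace}. The first identity in
(\ref{eqn:key}) now yields
\begin{align*}
-\tr(CT)&=\tr\{\widetilde C(\widetilde S+2\be\widetilde P_1-2c\widetilde P)\}\\
&=\tr\{\widetilde C(S_*+2B-2c\widetilde P)\}
+\be\tr\{\widetilde C(\widetilde V-\widetilde V^2)\}\ge0.\qedhere
\end{align*}
\end{proof}

\begin{prp}\label{prp:nec}
Let $a>-q$, $b>0$, $v_0\ge v_x$ and $A\ne0$. Put $\Th_\tau=\tau(I_r,0)$ and
$G_t=\be V_t+c(v_0I_r-V_t)$. As $\tau\to\infty$,
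\begin{equation}\label{eqn:first}
\tau^2\{R(\Th_\tau,\ph_{GB})-R_U\}\to\frac n2(n-2k)\tr Q.
\end{equation}
If $n=2k$, then
\begin{equation}\label{eqn:second}
\tau^4\{R(\Th_\tau,\ph_{GB})-R_U\}\to
-\frac n2\int_0^1\{(n+2)\tr(QG_t)+2\tr Q\,\tr G_t\}\dd t.
\end{equation}
\end{prp}

\begin{proof}
All estimates below are uniform in $t\in[0,1]$. By (\ref{eqn:T}),
$\Vert T\Vert=O(1+\Vert Z\Vert^2)$. The contribution of the event
$\Vert Z_t-\Th_\tau\Vert>\sqrt\tau$ to (\ref{eqn:risk}) is therefore smaller than any
power of $1/\tau$. On its complement, $S/\tau^2\to I_r$ uniformly, and so
$\Ga=(S+G_t)^{-1}$ satisfies $\tau^2\Ga\to I_r$ uniformly.

Take $V=V_t$. The posterior density of $\La$ is proportional to the integrand of
(\ref{eqn:m}). On the set $\Vert\La\Vert\le1/(2v_0)$,
$$
|I_r-V\La|^{\be/2}|I_r+C\La|^{-c/2}=e^{-\tr(G_t\La)/2}\{1+O(\Vert\La\Vert^2)\}.
$$
Outside this set, $e^{-\tr(\La S)/2}\le e^{-\tau^2/(8v_0)}$ for large $\tau$, and the
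remaining factors in (\ref{eqn:m}) have a bounded integral. The outside region also
contributes an exponentially small amount to each moment of the Wishart distribution
with $n$ degrees of freedom and scale $\Ga$. Hence a posterior moment of $\La$ of
degree $j$ differs from the corresponding Wishart moment by $O(\tau^{-2j-4})$.

Under this Wishart distribution, $\La$ has mean $n\Ga$ and $\La S\La$ has mean
$n(n+1)\Ga S\Ga+n\tr(S\Ga)\Ga$. Substituting these and $S=\Ga^{-1}-G_t$ in
(\ref{eqn:T}) gives
$$
T=n(n-2k)\Ga-n\{(n+2)\Ga G_t\Ga+2\tr(G_t\Ga)\Ga\}+O(\tau^{-6}).
$$
Both limits now follow from (\ref{eqn:risk}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Under (i) or (ii), the matrix $v_0I_r-V_t=(v_0-v_x)I_r+tQ$ is a positive multiple of
$Q$ for $0<t\le1$. If $a\le q-3r-1$, Proposition \ref{prp:suff} shows that the
integrand of (\ref{eqn:risk}) is nonpositive, so $\ph_{GB}$ is minimax. If
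$a>q-3r-1$, the limit in (\ref{eqn:first}) is positive, so the risk exceeds $R_U$ at
$\Th_\tau$ for large $\tau$.
\end{proof}

\begin{remark}
The bound $b\ge2$ in Theorem \ref{thm:main} cannot be lowered. Let $0<b<2$,
$a=q-3r-1>-q$ and $v_0=v_x$. Then $G_t=\be v_xI_r+t(c-\be)Q$ with $\be<0$, and $Q\to0$
as $v_y\to\infty$. For large $v_y$ the limit in (\ref{eqn:second}) is positive, so
$\ph_{GB}$ is not minimax. We do not determine the exact region for $0<b<2$, or for
$v_0>v_x$ with a general $A$. In both cases (\ref{eqn:sharp}) remains necessary.
\end{remark}

\begin{remark}
Let $v_0=v_x$. Applying Proposition \ref{prp:suff} with $V=v_xI_r-txx^\top$ and
letting $t\downarrow0$ gives $T_\pi(Z;v_xI_r)\preceq0$. This means that $\sqrt{m_\pi}$
is matrix superharmonic. Matsuda and Strawderman (2022) showed that this condition
makes the posterior mean $\widehat\Th$ minimax under the matrix quadratic loss
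$(\widehat\Th-\Th)(\widehat\Th-\Th)^\top$.
\end{remark}

\subsection{Admissibility for improper second-stage priors}

It remains to decide admissibility for $a\le0$. The methods are those of Blyth
(1951), Stein (1955), Brown (1971) and Eaton (1992). Brown et al.\ (2008) adapted
such arguments to the KL loss, and Berger et al.\ (2005) studied the corresponding
question for hierarchical point estimators. Below, $\lesssim$ denotes inequality up to
a constant that depends only on the model and on $(a,b,v_0)$.

\begin{prp}\label{prp:adm}
Let $a>-q$ and $b>0$. If $a\ge-2$, then $\ph_{GB}$ is admissible. If $a<-2$ and $A$
has rank $r$, then $\ph_{GB}$ is inadmissible.
\end{prp}

\begin{cor}
In the setting of Theorem \ref{thm:main}, let $A$ have rank $r$. Then $\ph_{GB}$ is
admissible and minimax if and only if $-2\le a\le q-3r-1$.
\end{cor}

\begin{proof}[Proof of Proposition \ref{prp:adm}]
{\it The case $a\ge-2$.} Let $\si_1\le\cdots\le\si_r$ be the eigenvalues of $\Si$.
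Their Jacobian satisfies $\prod_{i<j}(\si_j-\si_i)\le\prod_i\si_i^{i-1}$. For
$\tau\ge2$, bound the indicator of $\{\Vert\Th\Vert\le\tau\}$ by
$\exp\{1/2-\Vert\Th\Vert^2/(2\tau^2)\}$ to get
$$
\pi(\Vert\Th\Vert\le\tau)\lesssim\prod_{i=1}^r\int_0^\infty
\frac{\si^{\be/2+i-1}}{(v_0+\si)^{c/2}}\,(1+\si/\tau^2)^{-q/2}\dd\si
\lesssim\tau^2\log\tau.
$$
Indeed, the fraction is of order $\si^{-1-a/2-(r-i)}$ at infinity. The $i$-th integral
is thus $O(\tau^2)$ for $i=r$, $O(\log\tau)$ for $i=r-1$, and $O(1)$ otherwise.

For $x\ge0$, put $\ell(x)=\log\log\log(x+e^e)$ and $L=\ell'$, so that $|L'|\le L$.
Summation over dyadic shells gives $\int L(\Vert\Th\Vert)^2\pi({\rm d}\Th)<\infty$. For
$j\ge1$, define
$$
g_j=(1-\ell/j)_++L/j,\qquad h_j(\Th)=g_j(\Vert\Th\Vert)^2,\qquad\pi_j=h_j\pi.
$$
Each $\pi_j$ is finite, and $h_j\ge1/4$ on the unit ball. Almost everywhere
$|g_j'|\le2L/j\le2g_j$. With $d=\Vert X-\Th\Vert$, it follows that
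\begin{equation}\label{eqn:h}
\frac{\{h_j(\Th)-h_j(X)\}^2}{h_j(X)}
\le\frac4{j^2}L(\Vert\Th\Vert)^2d^2e^{2d}(1+e^{2d})^2.
\end{equation}

Let $\bar h_j(X)$ be the posterior mean of $h_j(\Th)$ under $\pi$. The KL divergence
between two predictive densities is at most that between the two posteriors.
Moreover, for every $y>0$, the posterior mean of $h_j\log(h_j/\bar h_j)$ is at most
that of $h_j\log(h_j/y)-h_j+y$, and the latter function is at most $(h_j-y)^2/y$.
Taking $y=h_j(X)$ and using (\ref{eqn:h}), we obtain
\begin{align*}
\int\{R(\Th,\ph_{GB})-R(\Th,\ph_{\pi_j})\}\,\pi_j({\rm d}\Th)
&\le\int\Er_\Th\Big[\frac{\{h_j(\Th)-h_j(X)\}^2}{h_j(X)}\Big]\pi({\rm d}\Th)\\
&\lesssim j^{-2}.
\end{align*}
Suppose that $\ph$ dominates $\ph_{GB}$. By strict convexity,
$\bar p=(\ph+\ph_{GB})/2$ has strictly smaller risk than $\ph_{GB}$ at every $\Th$.
Since $\ph_{\pi_j}$ is Bayes for $\pi_j$, the left-hand side above is at least
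$\frac14\int_{\Vert\Th\Vert\le1}\{R(\Th,\ph_{GB})-R(\Th,\bar p)\}\,\pi({\rm d}\Th)>0$ for
all $j$. This is a contradiction.

\medskip
{\it The case $a<-2$.} Here $Q\succ0$. Restricting (\ref{eqn:m}) to
$\La\prec(2v_0)^{-1}(I_r+S)^{-1}$ gives the lower bound in
$$
|I_r+S|^{-n/2}\lesssim m_\pi(Z;V_t)\lesssim1,
$$
and the upper bound follows from (\ref{eqn:finite}). Let $x$ be the largest singular
value of $Z$, and let $\zeta$ collect the other singular values and the singular
vectors. Consider the region where $x\ge2$ and the other singular values $x_i$ are at
most $1$. The part of the Jacobian that involves $x$ is $x^{q-r}\prod_i(x^2-x_i^2)$.
On this region, Lebesgue measure is therefore comparable to
$x^{q+r-2}\dd x\,\mu({\rm d}\zeta)$ for a measure $\mu$, and
$x^{-a-1}\dd x\,\mu({\rm d}\zeta)\lesssim m_\pi\dd Z$.

Let $\rho$ be a finitely supported probability measure. Then
$\psi=\sqrt{m_\rho/m_\pi}$ vanishes at infinity, and
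$|\partial\psi/\partial x|\le\Vert\nabla\psi\Vert$. For $x\ge2$, the Cauchy-Schwarz
inequality gives
$$
\psi(x,\zeta)^2\le\int_2^\infty y^{a+1}\dd y
\int_2^\infty\Vert\nabla\psi(y,\zeta)\Vert^2y^{-a-1}\dd y,
$$
where the first integral is finite. Integrating over the part $\mathcal K$ of the
region with $x\le3$, we find
$\int_{\mathcal K}m_\rho\dd Z\lesssim\int\Vert\nabla\psi\Vert^2m_\pi\dd Z$. By
(\ref{eqn:regret}), there is an $\epsilon>0$, not depending on $\rho$, such that the
positive function $w(\Th)=\epsilon\int_0^1\Pr_\Th(Z_t\in\mathcal K)\dd t$ satisfies
\begin{equation}\label{eqn:gap}
\int\{R(\Th,\ph_\rho)-R(\Th,\ph_{GB})+w(\Th)\}\,\rho({\rm d}\Th)<0.
\end{equation}

Let $\mathcal P$ consist of the functions $\ph$ with $0\le\ph\le(2\pi v_y)^{-sq/2}$ and
$\int\ph(Y\mid X)\dd Y\le1$ for almost all $X$. It contains every $\ph_\rho$. It is
convex, closed and bounded in $L^2$ of a Gaussian measure on $(X,Y)$, hence weakly
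compact. By convexity and Fatou's lemma, the sets
$$
\mathcal P_\Th=\{\ph\in\mathcal P:R(\Th,\ph)\le R(\Th,\ph_{GB})-w(\Th)\}
$$
are weakly closed. Suppose that finitely many of them have empty intersection. The
convex set of vectors lying above some
$(R(\Th_i,\ph)-R(\Th_i,\ph_{GB})+w(\Th_i))_i$, $\ph\in\mathcal P$, can then be separated
from the nonpositive orthant. This gives a $\rho$ that violates (\ref{eqn:gap}). By
compactness, some $\ph$ belongs to every $\mathcal P_\Th$. Adding any missing mass
does not increase its risk, and the resulting predictive density dominates
$\ph_{GB}$.
\end{proof}

\section{Eigenvalue-weighted priors for minimaxity}\label{sec:other}

The bound $q\ge3r+2$ is specific to the beta family. In case (i) of Theorem
\ref{thm:main} it can be lowered by giving different weights to the ordered
eigenvalues $\si_1\le\cdots\le\si_r$ of $\Si$. The next theorem extends the
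monotonicity argument of Fourdrinier et al.\ (1998) to matrices. Its conditions
concern only functions of one variable, whereas Theorem 3.1 of Tsukuma and Kubokawa
(2017) requires an inequality between posterior integrals.

\begin{thm}\label{thm:general}
Let $A^\top A$ be a multiple of $I_r$. Suppose that
$\xi(\Si)=|\Si|^{\be/2}\prod_{i=1}^r\varphi_i(\si_i)$ satisfies $(\ref{eqn:finite})$,
where $\be\ge0$ and each $\varphi_i$ is positive and continuously differentiable on
$[0,\infty)$. Put $\eta_i(\si)=-2(v_x+\si)\varphi_i'(\si)/\varphi_i(\si)$. The Bayesian
predictive density is minimax if each $\eta_i$ is nondecreasing and
$$
0\le\eta_1\le\cdots\le\eta_r,\qquad\frac1r\sum_{i=1}^r\eta_i(\infty)\le q-r-1+\be.
$$
\end{thm}

\begin{proof}
By (\ref{eqn:risk}), it suffices to show that $\tr T_\pi(Z;vI_r)\le0$ for $0<v\le v_x$.
Multiplying $\xi$ by $|\Si|^{\epsilon/2}|v_xI_r+\Si|^{-\epsilon/2}$ adds $\epsilon$ to
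$\be$ and to each $\eta_i$, which preserves the assumptions. By dominated convergence
as $\epsilon\downarrow0$, we may assume $\be>0$.

Lemma \ref{lem:parts} then applies. Almost everywhere, $K=(vI_r+\Si)F$ is symmetric
and shares its eigenvectors with $\Si$. Its eigenvalues are $\kappa_i(\si_i)$, where
$$
\kappa_i(\si)=\eta_i(\si)\frac{v+\si}{v_x+\si}-\be\,\frac{v+\si}{\si}
\le\eta_i(\infty)-\be.
$$
The function $\kappa_i(\si)$ is nondecreasing in both $\si$ and $i$. Hence the
$\kappa_i(\si_i)$ are in increasing order, while the eigenvalues $\la_i=1/(v+\si_i)$
of $\La$ are in decreasing order.

Mark an independent posterior copy by a star. The trace of a product of two symmetric
matrices is at least the sum of the products of their oppositely ordered eigenvalues
(Bhatia, 1997, Chapter III). Therefore
$$
\tr\{(\La-\La^*)(K-K^*)\}
\le\sum_{i=1}^r(\la_i-\la_i^*)\{\kappa_i(\si_i)-\kappa_i(\si_i^*)\}\le0.
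$$
Taking expectations gives $\Er[\tr(\La K)]\le\tr(M\Er[K])$. By (\ref{eqn:T}),
(\ref{eqn:I1}) and (\ref{eqn:I2}),
$$
\tr T=2\Er[\tr(\La K)]-k\tr M-\tr(M\Er[K])
\le\Er\Big[\sum_{i=1}^r\la_i\{\eta_i(\infty)-\be-k\}\Big].
$$
The terms in braces are nondecreasing in $i$ and have a nonpositive sum. Chebyshev's
sum inequality now gives $\tr T\le0$.
\end{proof}

\begin{exm}
Let $\omega_1\ge\cdots\ge\omega_r$ be the eigenvalues of $\Om$. Replace the second stage
of (\ref{eqn:prior}) by a density proportional to
$$
|\Om|^{a/2-1}|I_r-\Om|^{b/2-1}\prod_{i=1}^r\omega_i^{-(r-i)},\qquad a>0,\quad b\ge2.
$$
This corresponds to $\be=b-2$ and $\varphi_i(\si)=(v_0+\si)^{-c_i/2}$ with
$c_i=a+b+2i-2$. The prior is proper, because the bound on the Jacobian used above shows
that its mass is at most a constant multiple of
$$
\prod_{i=1}^r\int_0^\infty\si^{b/2+i-2}(v_0+\si)^{-c_i/2}\dd\si<\infty.
$$
Since $v_0\ge v_x$, each $\eta_i(\si)=c_i(v_x+\si)/(v_0+\si)$ is nondecreasing. The
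$c_i$ are positive and increasing, with average $a+b+r-1$, so Theorem
\ref{thm:general} applies when $a\le q-2r-2$. In the model $A=I_r$, this hierarchy
therefore yields proper Bayes, admissible and minimax predictive densities for all
$v_x$, $v_y$ and $v_0\ge v_x$ as soon as $q\ge2r+3$.
\end{exm}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\small
\item Anderson, W.N. and Duffin, R.J. (1969). Series and parallel addition of
matrices. {\it J. Math. Anal. Appl.}, {\bf26}, 576--594.
\item Berger, J.O., Strawderman, W. and Tang, D. (2005). Posterior propriety and
admissibility of hyperpriors in normal hierarchical models. {\it Ann. Statist.},
{\bf33}, 606--646.
\item Bhatia, R. (1997). {\it Matrix Analysis}. Springer, New York.
\item Blyth, C.R. (1951). On minimax statistical decision procedures and their
admissibility. {\it Ann. Math. Statist.}, {\bf22}, 22--42.
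\item Brown, L.D. (1971). Admissible estimators, recurrent diffusions, and insoluble
boundary value problems. {\it Ann. Math. Statist.}, {\bf42}, 855--903.
\item Brown, L.D., George, E.I. and Xu, X. (2008). Admissible predictive density
estimation. {\it Ann. Statist.}, {\bf36}, 1156--1170.
\item Eaton, M.L. (1992). A statistical diptych: admissible inferences---recurrence of
symmetric Markov chains. {\it Ann. Statist.}, {\bf20}, 1147--1179.
\item Faith, R.E. (1978). Minimax Bayes estimators of a multivariate normal mean.
{\it J. Multivariate Anal.}, {\bf8}, 372--379.
\item Fourdrinier, D., Strawderman, W.E. and Wells, M.T. (1998). On the construction
of Bayes minimax estimators. {\it Ann. Statist.}, {\bf26}, 660--671.
\item George, E.I., Liang, F. and Xu, X. (2006). Improved minimax predictive densities
under Kullback-Leibler loss. {\it Ann. Statist.}, {\bf34}, 78--91.
\item George, E.I. and Xu, X. (2008). Predictive density estimation for multiple
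regression. {\it Econometric Theory}, {\bf24}, 528--544.
\item Kobayashi, K. and Komaki, F. (2008). Bayesian shrinkage prediction for the
regression problem. {\it J. Multivariate Anal.}, {\bf99}, 1888--1905.
\item Komaki, F. (2001). A shrinkage predictive distribution for multivariate normal
observables. {\it Biometrika}, {\bf88}, 859--864.
\item Matsuda, T. and Komaki, F. (2015). Singular value shrinkage priors for Bayesian
prediction. {\it Biometrika}, {\bf102}, 843--854.
\item Matsuda, T. and Strawderman, W.E. (2022). Estimation under matrix quadratic loss
and matrix superharmonicity. {\it Biometrika}, {\bf109}, 503--519.
\item Stein, C. (1955). A necessary and sufficient condition for admissibility.
{\it Ann. Math. Statist.}, {\bf26}, 518--522.
\item Strawderman, W.E. (1971). Proper Bayes minimax estimators of the multivariate
normal mean. {\it Ann. Math. Statist.}, {\bf42}, 385--388.
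\item Tsukuma, H. (2008). Admissibility and minimaxity of Bayes estimators for a normal
mean matrix. {\it J. Multivariate Anal.}, {\bf99}, 2251--2264.
\item Tsukuma, H. and Kubokawa, T. (2017). Proper Bayes and minimax predictive
densities for a matrix-variate normal distribution. arXiv:1703.10393.
\end{list}

\end{document}
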